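# A short proof of the Micchelli–Wahba bound for surface interpolation

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study how well a surface on the unit $d$-cube can be recovered from $N$ of its values. Let $H_m$ be the $d$-fold tensor product of $W_2^{(m)}[0,1]$. Micchelli and Wahba showed that, for every choice of the points, the worst squared $H_m$ error of minimal norm interpolation on the unit ball of $H_{2m}$ is at least a constant times $((\log N)^{d-1}/N)^{2m}$.

We give a short, self-contained proof of this result and of the eigenvalue theorems behind it. The main step is to find the asymptotic size of the $N$th largest $d$-fold product of a sequence $\mu_\nu\sim c\nu^{-2m}$, $c>0$. We do this by one change of variables with constant Jacobian, followed by dominated convergence. The argument gives the known sharp constant for these products, including a factor $((d-1)!)^{-2m}$ that is missing from the original report.

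## 1. Introduction.

Suppose that a function $g$ on a set $T$ is observed only on a design $T_N=\{t_1,\dots,t_N\}$. We ask how much error must remain, however well the design is chosen. Micchelli and Wahba [8] gave lower bounds in terms of the eigenvalues of a reproducing kernel. We first recall their results, keeping their numbering, and then compare our proof with earlier ones.

Let $T$ carry a $\sigma$-finite measure $dt$, and write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L_2(T)$. Let $K$ be a real, jointly measurable reproducing kernel with Hilbert space $H_K$, and put $K_t=K(t,\cdot)$. We assume throughout that

$$(K\rho)(t)=\int_T K(t,s)\rho(s)\,ds$$

defines a compact operator on $L_2(T)$. Its positive eigenvalues, with multiplicity, are $\lambda_1\ge\lambda_2\ge\cdots$. A finite list is continued by zeros.

The minimal norm interpolant $P_Ng$ is the orthogonal projection of $g$ onto $\operatorname{span}\{K_{t_i}\}_{i=1}^N$ in $H_K$. For a centered Gaussian field with covariance $K$, the integrated mean square error of the Bayesian interpolant is

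$$J(T_N)=\int_T\|K_t-P_NK_t\|_K^2\,dt .$$

*Theorem 1. Every design satisfies $J(T_N)\ge\sum_{\nu>N}\lambda_\nu$.*

The deterministic counterpart concerns the class $C=\{K\rho:\|\rho\|\le1\}$.

*Theorem 2. Every design satisfies $\sup_{g\in C}\|g-P_Ng\|_K^2\ge\lambda_{N+1}$.*

To obtain a rate on $T=[0,1]^d$, one needs the eigenvalues of a tensor product. The dimension $d$ is fixed, and $a_N\sim b_N$ means $a_N/b_N\to1$.

*Theorem 3. Let $H_K=\otimes^dH_Q$, where the eigenvalues of $Q$ satisfy $\mu_\nu\sim c\nu^{-2m}$ with $c,m>0$. Then the eigenvalues $\xi_1\ge\xi_2\ge\cdots$ of $K$ satisfy*

$$\xi_N\sim c^d\left(\frac{(\log N)^{d-1}}{(d-1)!\,N}\right)^{2m}. \tag{1.1}$$

In [8, Section 3] this is stated for $c=1$ without the factor $(d-1)!$. That version is correct only for $d\le2$, although the rate is unaffected.

By Theorem 2, the right side of (1.1) is an asymptotic lower bound for the worst squared error on $C$, uniformly over all designs. The main result of [8] is the Sobolev form of this conclusion. Put $H_r=\otimes^dW_2^{(r)}[0,1]$, where each factor has squared norm $\|f\|^2+\|f^{(r)}\|^2$.

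*Theorem 4. Let $m,d$ be positive integers, and let $P_N$ be minimal norm interpolation in $H_m$. Then, as $N\to\infty$,*

$$\inf_{T_N}\ \sup_{\|g\|_{H_{2m}}\le1}\|g-P_Ng\|_{H_m}^2\ \ge\ (1+o(1))\left(\frac{(\log N)^{d-1}}{\pi^d\,(d-1)!\,N}\right)^{2m}. \tag{1.2}$$

*For any equivalent Hilbert norms on $H_m$ and $H_{2m}$, the same bound holds up to a positive constant factor.*

The abstract of [8] prints this rate for the norm without the square. That statement is weaker and follows from (1.2).

Theorems 1 and 2 rest on the classical dimension count underlying the Courant–Fischer principle and Kolmogorov's widths [4]. We claim no novelty for that step. The work lies in Theorem 3. In [8], the asymptotic number of lattice points with $j_1\cdots j_d\le x$ is asserted without proof, as is the passage from exact powers to asymptotic powers.

The order of $\xi_N$ goes back to Babenko [1] and Mityagin [9]. Formula (1.1), for $2m>1$, was obtained by Papageorgiou and Wasilkowski [10], a paper we know only through the statement quoted in [7, Proposition 3.4]. Karol', Nazarov and Nikitin [3] treat the wider class of regularly varying eigenvalues. They take two factors at a time, split off the extreme ranges of a sum, and compare the rest with a Mellin convolution; see also Rastegaev [11].

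The closest proofs are those of Kühn, Sickel and Ullrich [6] and Krieg [5]. In [6, Section 3 and Theorem 4.3], lattice points are sorted by their number of nonzero coordinates. Each count is enclosed between two volumes, which are estimated by induction on the dimension. This handles a model sequence. Krieg [5, Section 2] gives a direct proof for general sequences. He obtains the model count by two inductions, separates the indices below a threshold from those above it, and proves the upper and lower bounds in turn.

The proof in Section 3 needs no model count, induction or splitting of indices, and it finds the limit of the normalized counting function in one step. Its ingredients are familiar. Replacing lattice points by unit cubes is used in [2] and [6]. Taking a product and $d-1$ logarithms as coordinates is a classical way to compute volumes, for instance in the analytic class number formula. The simplification comes from applying these coordinates to the exact union of cubes determined by the given sequence. The rounding to integers and the error in $\mu_\nu\sim c\nu^{-2m}$ then disappear in the same pointwise limit.

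Section 2 proves Theorems 1 and 2, and Section 3 proves Theorems 3 and 4. These two sections are independent. Section 4 derives the upper estimate for kernels of Green's function type, which is the form of Theorem 3 given in the introduction of [8].

## 2. Lower bounds for arbitrary designs.

We use the standard facts that $H_K\subset L_2(T)$, that $K\rho\in H_K$ for $\rho\in L_2(T)$, and that

$$\langle K\rho,f\rangle_K=(\rho,f),\qquad f\in H_K. \tag{2.1}$$

Here is the verification. Whenever $f\mapsto\int_T\rho f$ is bounded on $H_K$, taking $f=K_t$ identifies its representer as $K\rho$. Since $|f(t)|^2\le K(t,t)\|f\|_K^2$, this applies if $\rho$ is supported on a set $E$ of finite measure on which $K(t,t)$ is bounded. For such $\rho$,

$$\Big|\int_T\rho f\Big|^2\le(\rho,K\rho)\,\|f\|_K^2\le\lambda_1\|\rho\|^2\|f\|_K^2 .$$

Take $\rho=f1_E$ and let $E$ increase to $T$. This gives $\|f\|^2\le\lambda_1\|f\|_K^2$, so the functional is bounded for every $\rho\in L_2(T)$.

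*Lemma. Let $V\subset H_K$ be a subspace of dimension at most $n$, and suppose $\lambda_{n+1}>0$. Then there is a $g=K\rho$ with $\|\rho\|=1$ that is orthogonal to $V$ in $H_K$ and satisfies*

$$\lambda_{n+1}\le\|g\|_K^2\le\|g\|.$$

*Proof.* Orthogonality of $K\rho$ to $V$ imposes at most $n$ linear conditions on $\rho$. Some unit vector $\rho$ in the span of the first $n+1$ eigenfunctions satisfies them. By (2.1), $\|g\|_K^2=(\rho,K\rho)$. This is at least $\lambda_{n+1}$ by the choice of $\rho$, and at most $\|g\|$ by the Cauchy–Schwarz inequality. ∎

*Proof of Theorem 1.* For $k=1,2,\dots$, as long as $\lambda_{N+k}>0$, apply the lemma with $n=N+k-1$ to the span of $K_{t_1},\dots,K_{t_N},f_1,\dots,f_{k-1}$, and set $f_k=g/\|g\|_K$. The $f_k$ are orthonormal in $H_K$, and

$$\|f_k\|^2\ge\lambda_{N+k},\qquad f_k(t)=\langle K_t-P_NK_t,f_k\rangle_K .$$

Bessel's inequality gives $\|K_t-P_NK_t\|_K^2\ge\sum_kf_k(t)^2$. Now integrate over $T$. ∎

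*Proof of Theorem 2.* We may assume $\lambda_{N+1}>0$. The lemma gives $g\in C$ with $P_Ng=0$ and $\|g\|_K^2\ge\lambda_{N+1}$. ∎

Both proofs apply unchanged to the orthogonal projection onto any $N$-dimensional subspace of $H_K$, which is the generality of [8, Section 2].

## 3. Designs in tensor product spaces.

Products of the functions in an orthonormal eigenbasis of $Q$ form an orthonormal eigenbasis of $K=\otimes^dQ$. Theorem 3 is therefore a statement about sequences.

*Theorem 3 (for sequences). Let $\mu_\nu\ge0$ and $\mu_\nu\sim c\nu^{-2m}$ with $c,m>0$. Let $\xi_N$ be the $N$th largest of the products $\mu_{j_1}\cdots\mu_{j_d}$, $j\in\{1,2,\dots\}^d$, counted with multiplicity. Then (1.1) holds.*

*Proof.* The case $d=1$ is immediate, so let $d\ge2$. Replacing $\mu_\nu$ by $(\mu_\nu/c)^{1/(2m)}$, we may assume $c=2m=1$. With $[u]$ the integer part of $u$, the function

$$w(u)=u\,\mu_{[u]},\qquad u\ge1,$$

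tends to $1$ at infinity and is bounded by some $B>1$.

Let $M(x)$ be the number of $j$ with $\mu_{j_1}\cdots\mu_{j_d}\ge1/x$. Attaching the cube $j+[0,1)^d$ to each such $j$ gives

$$M(x)=\operatorname{vol}\{u\in[1,\infty)^d:\ u_1\cdots u_d/x\le w(u_1)\cdots w(u_d)\}.$$

For $x>1$ substitute

$$u_i=x^{s_i}\quad(i<d),\qquad u_d=v\,x^{1-\sigma},\qquad\text{where }\sigma=s_1+\dots+s_{d-1}.$$

This maps $\mathbb R^{d-1}\times(0,\infty)$ diffeomorphically onto $(0,\infty)^d$. The Jacobian matrix is triangular with determinant $x(\log x)^{d-1}$, and $u_1\cdots u_d/x=v$. Hence

$$M(x)=x(\log x)^{d-1}\operatorname{vol}E_x,$$

$$E_x=\{(s,v):\ s_i\ge0\ \ (i<d),\quad x^{\sigma-1}\le v\le w(u_1)\cdots w(u_d)\}.$$

For $x\ge B^d$, the inequalities $x^{\sigma-1}\le v\le B^d$ confine $E_x$ to the fixed box $[0,2]^{d-1}\times[0,B^d]$.

Fix a point $(s,v)$ with positive coordinates and let $x\to\infty$. If $\sigma>1$, the lower limit for $v$ tends to infinity. If $\sigma<1$, the lower limit tends to $0$, and the upper limit tends to $1$ because every $u_i\to\infty$. Thus the indicator of $E_x$ converges almost everywhere to that of the prism

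$$\{(s,v):\ s_i>0\ \ (i<d),\quad\sigma<1,\quad0<v<1\},$$

whose volume is $1/(d-1)!$. By dominated convergence,

$$M(x)\sim\frac{x(\log x)^{d-1}}{(d-1)!}. \tag{3.1}$$

Finally, fix $\theta>0$ and put $x_N=\theta\,(d-1)!\,N/(\log N)^{d-1}$. Then $M(x_N)/N\to\theta$ by (3.1). Since $\xi_N\ge1/x$ exactly when $M(x)\ge N$, for large $N$ we have $x_N\xi_N\ge1$ if $\theta>1$, and $x_N\xi_N<1$ if $\theta<1$. Letting $\theta\to1$ gives (1.1). ∎

The Sobolev bound now follows without computing the kernel of $H_m$ or its eigenvalues.

*Proof of Theorem 4.* Each of the systems $\{\sqrt2\sin\pi\nu t\}_{\nu\ge1}$ and $\{\sqrt2\cos\pi\nu t\}_{\nu\ge1}$ is orthonormal in $L_2[0,1]$. Hence the functions

$$\psi_j(y)=\prod_{i=1}^d\sqrt2\,\sin\pi j_iy_i,\qquad y\in[0,1]^d,$$

are orthogonal in both $H_m$ and $H_{2m}$, and

$$\frac{\|\psi_j\|_{H_m}^2}{\|\psi_j\|_{H_{2m}}^2}=\mu_{j_1}\cdots\mu_{j_d},\qquad\mu_\nu=\frac{1+(\pi\nu)^{2m}}{1+(\pi\nu)^{4m}}\sim(\pi\nu)^{-2m}.$$

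Take the $N+1$ functions $\psi_j$ with the largest ratios. For any design $T_N$, some linear combination $g$ of them has $\|g\|_{H_{2m}}=1$ and vanishes on $T_N$. Then $P_Ng=0$, and orthogonality gives

$$\|g-P_Ng\|_{H_m}^2=\|g\|_{H_m}^2\ge\xi_{N+1}.$$

Theorem 3 with $c=\pi^{-2m}$ yields (1.2). The minimal norm interpolant of this $g$ is zero for every norm, so passing to equivalent norms changes only the constant. ∎

## 4. Green's function kernels.

We first note that $\xi_N$ cannot decrease when the $\mu_\nu$ are increased. If $\limsup\nu^{2m}\mu_\nu\le c$, we may therefore apply Theorem 3 to $\max(\mu_\nu,c\nu^{-2m})$ and obtain (1.1) as an asymptotic upper bound. Likewise, if $\mu_\nu\to0$ and $\liminf\nu^{2m}\mu_\nu\ge c$, using the minimum gives (1.1) as an asymptotic lower bound. This recovers both one-sided statements of [5, Theorem 2].

Now suppose that the reproducing kernel $Q$ maps $L_2[0,1]$ boundedly into $W_2^{(2m)}[0,1]$. This holds when $Q$ has the regularity of a Green's function of order $2m$. By this we mean that its $s$-derivatives up to order $2m-2$ are continuous on the square, and those of orders $2m-1$ and $2m$ extend continuously to each of the triangles $s\le t$ and $s\ge t$. Indeed, if $\alpha$ is the jump of $\partial_s^{2m-1}Q$ across the diagonal, then

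$$(Q\rho)^{(2m)}(s)=\alpha(s)\rho(s)+\int_0^1\partial_s^{2m}Q(s,t)\rho(t)\,dt .$$

*Corollary. If $Q$ maps $L_2[0,1]$ boundedly into $W_2^{(2m)}[0,1]$ for a positive integer $m$, then the eigenvalues of $\otimes^dQ$ satisfy*

$$\xi_N=O\Big(\big((\log N)^{d-1}/N\big)^{2m}\Big).$$

*Proof.* By the comparison above, it suffices to show that $\mu_\nu=O(\nu^{-2m})$. Let $n\ge1$ and suppose $\mu_{2mn+1}>0$. Choose a unit vector $\rho$ in the span of the first $2mn+1$ eigenfunctions of $Q$ so that $g=Q\rho$ and its first $2m-1$ derivatives vanish at $0,1/n,\dots,(n-1)/n$.

Any $h\in W_2^{(1)}[0,1]$ that vanishes at these points satisfies $\|h\|\le\|h'\|/n$, by the Cauchy–Schwarz inequality on each subinterval. Applying this $2m$ times gives

$$\mu_{2mn+1}\le\|g\|\le n^{-2m}\|g^{(2m)}\|\le\text{const}\cdot n^{-2m}.$$

Since the $\mu_\nu$ are nonincreasing, the claim follows. ∎
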